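\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{enumitem}
\usepackage{tikz}

\newcommand{\jset}{\ensuremath{\mathcal{J}}}
\newcommand{\cmax}{\ensuremath{C_{\max}}}
\newcommand{\opt}{\ensuremath{\mathit{OPT}}}
\newcommand{\pres}{\ensuremath{\mathrm{P}|\mathit{res}\,1{\cdot}{\cdot}|C_{\max}}}
\newcommand{\pfree}{\ensuremath{\mathrm{P}||C_{\max}}}

\title{A short proof of log-linear $(2+5/6)$-approximability for parallel machine scheduling with a single orthogonal resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of log-linear $(2+5/6)$-approximability}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Jobs in a computing cluster often compete for a shared renewable resource, such as fast storage, as well as for processors. We consider makespan minimization for independent, sequential, non-preemptable jobs on $m$ identical machines with one such resource. Naruszko, Przybylski and Rz\k{a}dca showed that the ratio $2\frac56-\frac1{3m}$ can be achieved in log-linear time. We give a short proof of this result by means of a different, simpler algorithm. It assigns all jobs to machines in advance, sorts each machine's jobs by resource requirement, and then chooses one starting moment per machine. The proof needs only three elementary lower bounds and Graham's bound for LPT. If LPT is replaced by a known approximation scheme, the same proof gives the ratio $2\frac12+\varepsilon$, in log-linear time for every fixed $\varepsilon>0$.
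\end{abstract}

\section{Introduction}

A free processor is not always enough to start a job. The job may also need a part of a burst buffer, of a power budget, or of a pool of licenses, which it holds while it runs and gives back afterwards. Such a resource is called orthogonal when all the processors draw on one common supply. A scheduler then has two tasks: to balance the load of the machines, and to keep the total demand within the supply.

For identical machines, one orthogonal resource and the makespan objective, Naruszko, Przybylski and Rz\k{a}dca~\cite{NPR} gave a log-linear $2\frac56$-approximation algorithm, and noted that its ratio is at most $2\frac56-\frac1{3m}$ on $m$ machines. Their algorithm deals with the resource first and balances the load last. Most of their analysis is a case distinction showing that the jobs left for the last phase can be balanced without regard to the resource.

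The contribution of this paper is a short proof of the same guarantee, including the term $\frac1{3m}$ and the running time, for all instances of the problem. We do not reanalyze the pseudocode of~\cite{NPR}. We use a simpler algorithm, which performs the two tasks in the opposite order: it balances the load, and then meets the resource constraint by delaying whole machines. No jobs are left over, so the case distinction is not needed.

Section~\ref{sec:pd} states the problem and discusses earlier results and the ideas we borrow. Section~\ref{sec:aa} contains the algorithm and the complete proof. Section~\ref{sec:ex} derives the ratio $2\frac12+\varepsilon$ for fixed $\varepsilon>0$, and Sec.~\ref{sec:co} concludes.

\section{Problem definition and related work}
\label{sec:pd}

An instance consists of $m$ identical machines, a set of jobs $\jset=\{1,\dots,n\}$, and one renewable resource, whose capacity we scale to $1$. Job $i$ has a processing time $p_i>0$ and a resource requirement $r_i\in[0,1]$. A schedule gives each job a machine and an interval $[S_i,S_i+p_i)$ with $S_i\ge0$. It is feasible if, at every moment, each machine executes at most one job and the requirements of the running jobs sum to at most $1$. The goal is to minimize the makespan $\cmax=\max_i(S_i+p_i)$, whose optimal value we denote by \opt. In the notation of~\cite{BLR}, this is the \pres{} problem. Running times count arithmetic operations and comparisons.

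Without the resource, the problem is \pfree. The LPT rule takes the jobs in non-increasing order of $p_i$ and gives each one to a currently least loaded machine. Graham~\cite{Graham} proved that, for every instance of \pfree, the largest load produced by LPT is at most $\frac43-\frac1{3m}$ times the optimal makespan. As in~\cite{NPR}, this is the only outside result that the main proof uses.

With the resource, list scheduling has ratio $3-\frac3m$ for $m\ge2$~\cite{GG}. Niemeier and Wiese~\cite{NW} obtained the ratio $2+\varepsilon$, and Jansen and Rau~\cite{JR21} obtained $\frac32+\varepsilon$; any ratio below $\frac32$ is NP-hard to achieve. Both algorithms rely on linear programming, and neither comes with a log-linear time bound. There is also an asymptotic FPTAS~\cite{JMR}. If the number of machines is unlimited, the problem becomes parallel task scheduling, where makespan $\frac43\opt+\max_i p_i$ can be achieved in log-linear time~\cite{EJOP}.

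The closest work is~\cite{NPR}, which contains the only earlier proof of the log-linear $2\frac56$ guarantee that we know. From it we take the threshold $\frac13$ for light jobs, the ordering by resource requirements, and the budget $\frac32+\frac43$. The first term of this budget pays for a period in which $\frac23$ of the resource is in use, and the second pays for LPT. Other ingredients are also known. Assigning jobs to machines before timing them under the resource constraint is the approach of Grigoriev, Sviridenko and Uetz~\cite{GSU} to resource-dependent processing times; see also~\cite{Kellerer}. Stacks of jobs with a monotone resource profile are common in parallel task scheduling~\cite{JR19,EJOP}. Inequality~(c) of Lem.~\ref{lem:lb} is a standard weighting bound from bin packing, cf.~\cite{FS}. What we add is the use of each LPT machine as one indivisible stack, and a merging step that frees a machine for the remaining jobs.

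\section{Approximation algorithm}
\label{sec:aa}

We assume that $2\le m\le n$. Indeed, discarding all but $n$ machines does not change \opt{} and only decreases the ratio $2\frac56-\frac1{3m}$, and on one machine any schedule without idle time is optimal.

Call job $i$ \emph{light} if $r_i\le\frac13$, \emph{medium} if $\frac13<r_i\le\frac23$, and \emph{heavy} if $r_i>\frac23$. (In~\cite{NPR}, the last two classes are separated at $\frac12$.) Let $M$ and $H$ be the total processing times of the medium and of the heavy jobs, respectively. A \emph{stack} is a possibly empty set of jobs meant for one machine, and its \emph{length} is their total processing time.

\begin{lemma}
\label{lem:lb}
Every instance satisfies
\[
\textup{(a)}\ \sum_{i\in\jset}p_i\le m\cdot\opt,\qquad
\textup{(b)}\ \sum_{i\in\jset}r_ip_i\le\opt,\qquad
\textup{(c)}\ H+\frac M2\le\opt.
\]
\end{lemma}

\begin{proof}
Consider any moment of an optimal schedule. At most $m$ jobs are running, and their requirements sum to at most $1$. Apart from light jobs, there is either a single heavy job or at most two medium ones, so the number of running heavy jobs plus half the number of running medium jobs is at most $1$. Integrating these three bounds over $[0,\opt)$ gives (a), (b) and (c). \qed
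\end{proof}

\subsection{The idea}

If a machine executes its jobs in non-increasing order of $r_i$, then its demand never grows after it has started. So it suffices to choose a safe starting moment for each machine. For a machine with light jobs only, it is safe to start as soon as $\frac13$ of the resource is free. We would therefore like to keep all the other jobs on the first machine. But LPT spreads the light jobs over all $m$ machines, which leaves us with one stack too many. We merge the two shortest stacks, and make up for the extra length by starting the merged stack early.

The algorithm is as follows, with all ties broken arbitrarily (see Fig.~\ref{fig:schedule}).

\begin{enumerate}[label={\textbf{Step \arabic*.}}, leftmargin=1.5cm]
\item Split the light jobs into $m$ \emph{light stacks} by LPT, ignoring the resource. Let the medium jobs form one more stack, the \emph{medium stack}. Merge the two shortest of these $m+1$ stacks.
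\item Give one stack to each machine. The medium stack, merged or not, goes to machine $1$. If two light stacks were merged, their union goes to machine $2$. Add all the heavy jobs to machine $1$.
\item For $k=1,\dots,m$, let machine $k$ execute its jobs without idle time, in non-increasing order of $r_i$, from moment $t_k$. Here $t_1=0$ and
\[
t_k=\min\left\{t\ge t_{k-1}\colon U_{k-1}(t)\le\tfrac23\right\}\quad\text{for }k\ge2,
\]
where $U_j(t)$ is the total requirement of the jobs running at moment $t$ on machines $1,\dots,j$.
\end{enumerate}

The minimum in Step~3 exists, because $U_{k-1}$ is a right-continuous step function that is eventually zero.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1cm,y=0.62cm,font=\small]
\draw[fill=black!35] (0,4) rectangle (1.5,4.8);
\node at (0.75,4.4) {heavy};
\draw[fill=black!15] (1.5,4) rectangle (7,4.8);
\node at (4.25,4.4) {medium stack};
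\draw (1.5,3) rectangle (7.5,3.8);
\node at (4.5,3.4) {merged stack};
\draw (3,2) rectangle (6.4,2.8);
\node at (4.7,2.4) {light stack};
\node at (5.7,1.6) {$\vdots$};
\draw (5,0.2) rectangle (8.5,1);
\node at (6.75,0.6) {light stack};
\node[left] at (0,4.4) {machine $1$};
\node[left] at (0,3.4) {machine $2$};
\node[left] at (0,2.4) {machine $3$};
\node[left] at (0,0.6) {machine $m$};
\draw (0,0) -- (0,5);
\draw[->] (0,0) -- (9,0);
\draw[dashed] (1.5,3) -- (1.5,0) node[below] {$t_2=H$};
\draw[dashed] (3,2) -- (3,0) node[below] {$t_3$};
\draw[dashed] (5,0.2) -- (5,0) node[below] {$t_m\le\frac32\opt$};
\node[below] at (0,0) {$0$};
\end{tikzpicture}
\caption{The schedule when two light stacks are merged. On each machine, the resource requirements do not increase from left to right.}
\label{fig:schedule}
\end{figure}

\subsection{The analysis of the algorithm}

\begin{proposition}
\label{prop:feasible}
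The schedule is feasible.
\end{proposition}

\begin{proof}
Each machine executes one job at a time. We show by induction that $U_k\le1$, which is clear for $k=1$. Let $k\ge2$. Machines $1,\dots,k-1$ have all started by $t_k$, so from $t_k$ on the function $U_{k-1}$ is non-increasing, and hence at most $\frac23$. Machine $k$ has only light jobs. It therefore adds nothing before $t_k$, and at most $\frac13$ from $t_k$ on. \qed
\end{proof}

\begin{proposition}
\label{prop:length}
Let $L$ be the largest length of a light stack before the merge. Then $\cmax\le\frac32\opt+\max\{L,\opt\}$.
\end{proposition}

\begin{proof}
\emph{Unmerged light stacks.} For $k\ge2$ and $t\in[t_{k-1},t_k)$, the choice of $t_k$ gives $U_m(t)\ge U_{k-1}(t)>\frac23$. Hence, by Lem.~\ref{lem:lb}(b),
\[
\frac23\,t_m\le\int_0^{t_m}U_m(t)\,\mathrm{d}t\le\sum_{i\in\jset}r_ip_i\le\opt.
\]
So every unmerged light stack starts by $\frac32\opt$ and ends by $\frac32\opt+L$.

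\emph{The merged stack and the medium stack.} The heavy jobs occupy machine $1$ during $[0,H)$, so $t_2=H$. Thus the stacks on machines $1$ and $2$ both start at moment $H$. Let $a\le b$ be the two smallest lengths of light stacks before the merge. Their mean is at most the mean length of all $m$ light stacks, so $a\le\frac{a+b}2\le\opt$ by Lem.~\ref{lem:lb}(a). The length of the merged stack is at most $a+b$ and at most $a+M$, hence at most the mean of these two numbers. By Lem.~\ref{lem:lb}(c), this stack ends by
\[
H+\frac{a+b}2+\frac{a+M}2=\left(H+\frac M2\right)+\frac{a+b}2+\frac a2\le\frac52\opt.
\]
The medium stack, if unmerged, ends at $H+M\le2\opt$, again by Lem.~\ref{lem:lb}(c). \qed
\end{proof}

\begin{theorem}
\label{thm:main}
Steps 1--3 form a $\left(2\frac56-\frac1{3m}\right)$-approximation algorithm for the \pres{} problem, with running time $O(n\log n)$.
\end{theorem}

\begin{proof}
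An optimal schedule distributes the light jobs over $m$ machines with loads at most \opt. Graham's bound thus gives $L\le\left(\frac43-\frac1{3m}\right)\opt$. As $\frac43-\frac1{3m}\ge1$, the ratio follows from Props.~\ref{prop:feasible} and~\ref{prop:length}.

LPT, the merge and the sorting take $O(n\log n)$ time. To find the moments $t_k$, we sweep the time axis, maintaining the current resource usage and a heap with the completion times of the running jobs. If the usage is at most $\frac23$, we start the next machine. Otherwise, we advance to the next completion time and replace every job that ends there by its successor, if it has one. Each job enters and leaves the heap at most once, and $m\le n$, so the sweep also takes $O(n\log n)$ time. \qed
\end{proof}

\section{Extensions}
\label{sec:ex}

The proofs of Props.~\ref{prop:feasible} and~\ref{prop:length} use no property of LPT. They hold for every partition of the light jobs into $m$ stacks, and so they give a general reduction.

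\begin{corollary}
Let $\rho\ge1$. One call to a $\rho$-approximation algorithm for \pfree, together with $O(n\log n)$ further operations, gives a $\left(\frac32+\rho\right)$-approximation for \pres. In particular, for every fixed $\varepsilon>0$, the ratio $2\frac12+\varepsilon$ can be achieved in $O(n\log n)$ time.
\end{corollary}

\begin{proof}
Use the given algorithm instead of LPT in Step~1. Then $L\le\rho\cdot\opt$, and the rest of the proof of Thm.~\ref{thm:main} is unchanged. For the second claim, use the scheme of Jansen, Klein and Verschae~\cite{JKV}, which finds a $(1+\varepsilon)$-approximate solution of \pfree{} in time $2^{O((1/\varepsilon)\log^4(1/\varepsilon))}+O(n\log n)$. \qed
\end{proof}

Because of its dependence on $\varepsilon$, the second claim is mainly of theoretical interest. Theorem~\ref{thm:main} does not rely on it.

\section{Conclusions}
\label{sec:co}

We have reproved that \pres{} can be approximated within $2\frac56-\frac1{3m}$ in log-linear time, a result due to Naruszko, Przybylski and Rz\k{a}dca~\cite{NPR}. Our algorithm never removes or reschedules a job. Its feasibility follows from monotonicity, and its ratio from one area estimate and one averaging step.

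We have not run simulations, and we do not claim that our bound is tight. It would be interesting to know whether an equally simple algorithm attains the ratio $2\frac12$ without an approximation scheme as a subroutine.

\end{document}
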